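\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\T}{^{\top}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}

\title{\Large\bf Optimal covariate adjustment for generalized pairwise comparisons without nondegeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Li (2026) found the best linear covariate calibration of a generalized pairwise comparison under complete randomization. Their asymptotic theory requires the calibrated estimator to have variance of exact order $N^{-1}$. We remove this requirement. Without it, their calibration is not optimal, and their feasible estimator can be worse than no adjustment by an arbitrarily large factor. We give each unit its own coefficients, so that the class of adjustments has $2Nd$ parameters in place of $d$. We determine the variance of every member up to a relative error that depends only on leverage and allocation, with no condition on the outcomes. The optimum has a closed form and improves on theirs by an explicit amount. A single bilinear least squares fit reproduces it, with a finite-sample error bound, and no estimator based on the observed scores does better on average over exchangeable Gaussian populations. The limit law is a quadratic polynomial in Gaussian variables, and we characterize when it is normal. The estimator of Chen and Li behaves like the new estimator plus independent noise. We also give a conservative confidence interval that needs no lower bound on the variance.
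\end{abstract}

\section{Introduction}

For the average treatment effect, the design-based case for regression adjustment is well established. Lin (2013) showed that a fully interacted regression does not lose asymptotic precision, whether or not the linear model is correct. Lei and Ding (2021) and Lu et al.\ (2025) allowed the number of covariates to grow. In these results the unadjusted estimator is linear in the assignment vector, so each unit contributes to its error through one score.

Generalized pairwise comparisons (Buyse, 2010; Pocock et al., 2012) average a score over treated--control pairs, and are therefore quadratic in the assignment vector. Under sampling from a superpopulation, Lou et al.\ (2026) and Zhang et al.\ (2026) obtained efficiency guarantees by adjusting the linear projection of this statistic, and Scheidegger et al.\ (2026) standardized a fitted pairwise model. The work closest to ours is Chen and Li (2026), hereafter CL, who treat the population as fixed. Their Theorem 1 minimizes the order-$N^{-1}$ term of the randomization variance over corrections proportional to the difference in covariate means. It gives a normal limit provided that the coefficient of $N^{-1}$ stays away from zero, and their feasible estimator and confidence interval rest on the same assumption.

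This nondegeneracy assumption concerns what remains after adjustment, so sufficiently prognostic covariates can make it fail. It also fails for some agreement scores and nontransitive rules. Three things then change. First, the quadratic part of the error is no longer negligible, and subtracting a difference in means does not reduce it. Second, the error from estimating the coefficient can be as large as the error being removed. Third, the limit need not be normal, and it depends on unobservable associations between a unit's two potential outcomes. We therefore ask: \emph{what is the best covariate adjustment when no part of the variance is assumed to dominate, and can it be computed from the data and used for inference?}

We answer this by calibrating the two positions in a comparison jointly. Theorem \ref{thm:opt} finds the optimum in a class with unit-specific coefficients, for every finite population, and gives its gain over the best member of the class of CL. Proposition \ref{prop:lower} complements it with a lower bound that is not restricted to a class of adjustments. Theorem \ref{thm:feas} shows that a bilinear regression reproduces the optimum, although the optimal coefficients cannot be estimated for all units. These results are nonasymptotic and have absolute constants. Theorem \ref{thm:law} gives the limit laws of the new estimator and of the estimator of CL, and Theorem \ref{thm:ci} gives a confidence interval. Under the assumptions of CL the two estimators agree to first order, so their guarantee is retained.

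Several neighboring results should be distinguished from ours. Sitter and Wu (2002) calibrated on pairs to estimate quadratic population functions in surveys. Sudijono et al.\ (2026) and Tian et al.\ (2026) studied adjustment and normal limits in two-sided experiments, and the latter allow a nonnegligible bilinear term. There, rows and columns are different units that are randomized independently. Here one assignment determines both, which produces the trace correction and the cancellations between positions seen below. Yu et al.\ (2026) obtained normal limits for adjusted edge-level estimators under Bernoulli assignment and a lower bound on the variance. Inference under degeneracy for randomly sampled arrays is studied by Menzel (2021), LeMinh (2026) and Hounyo et al.\ (2026). The methods we borrow are credited where they are used.

\section{Pairwise scores in a finite population: A second-order view}

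\subsection{Set-up and notation}

Of $N$ units, $N_1$ are treated by complete randomization and $N_0=N-N_1$ are controls. Write $A\in\{0,1\}^N$ for the assignment, which is the only random quantity, and put
\[
\pi_t=N_t/N,\qquad \rho=(\pi_0/\pi_1)^{1/2},\qquad \zeta=(A-\pi_1\one)/(\pi_0\pi_1)^{1/2}.
\]
For a comparison function $w$ and potential outcomes $Y_i(0),Y_i(1)$, let $W_{ij}=w\{Y_i(1),Y_j(0)\}$ for $i\ne j$, and $W_{ii}=0$. We call a matrix with zero diagonal \emph{hollow}. The estimand and its unadjusted estimator are
\[
\lambda=\frac{1}{N(N-1)}\sum_{i\ne j}W_{ij},\qquad
\wh\lambda=\frac1{N_1N_0}\sum_{i\neq j}A_i(1-A_j)W_{ij}.
\]
Nothing below uses any structure of $W$. In particular, the net benefit is covered by taking $W_{ij}=w\{Y_i(1),Y_j(0)\}-w\{Y_j(0),Y_i(1)\}$.

The covariate matrix $X\in\R^{N\times d}$ is standardized so that $X\T\one=0$ and $X\T X=NI$. Let $Z=(\one,X)$, $q=d+1$, $P=ZZ\T/N$, $M=I-P$ and $J=I-\one\one\T/N$. The design enters our bounds only through
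\[
h=\max_iP_{ii},\qquad \eta=\{h/(\pi_0\pi_1)\}^{1/2},\qquad \delta=q^{1/2}\eta .
\]
We assume $\eta\le1$ throughout. Since $h\ge q/N$, this implies $h\le1/4$, $N\ge4$ and $(N\pi_0\pi_1)^{-1}\le\eta^2$. For a matrix $K$, $K_i$ is its $i$th row written as a column, $\|K\|$ is the Frobenius norm, $\|K\|_{\rm op}$ is the operator norm, and $K^s=(K+K\T)/2$. The letter $C$ denotes an absolute constant unless stated otherwise.

\subsection{A covariate-based decomposition of the scores}

\begin{lemma}\label{lem:dec}
There are unique $\Theta\in\R^{q\times q}$, $a,b\in\R^N$, $U,V\in\R^{N\times d}$ and hollow $R\in\R^{N\times N}$ such that $Z\T(a,b,U,V,R,R\T)=0$ and
\begin{equation}\label{eq:dec}
W_{ij}=Z_i\T\Theta Z_j+a_i+b_j+X_i\T U_j+V_i\T X_j+R_{ij}\qquad(i\ne j).
\end{equation}
If we write $Z_i\T\Theta Z_j=\theta_0+X_i\T\theta_1+\theta_2\T X_j+X_i\T BX_j$, then $\lambda=\theta_0-\tr(B)/(N-1)$.
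\end{lemma}

The proof is in \S\ref{s:dec}. With $d=0$, \eqref{eq:dec} is the finite-population Hoeffding decomposition; see Bloznelis and G\"otze (2001). In general, $a$ and $b$ are the unexplained parts of a unit's average scores in the first and second positions. The terms in $B$, $U$ and $V$ are interactions in which at least one member of the pair acts through its covariates, and $R$ is the remaining interaction. Define
\[
\phi=\frac{\rho a}{N},\qquad \psi=\frac{b}{\rho N},\qquad \ell=\phi-\psi,\qquad S=-\frac{R^s}{N^2},
\]
and
\begin{equation}\label{eq:F}
F(x)=\ell\T x+x\T Sx,\qquad v_*=\|\ell\|^2+2\|S\|^2 .
\end{equation}
For $G\sim\mathcal N(0,I_N)$, the variable $F(G)$ has mean zero and variance $v_*$.

\section{Covariate adjustment via two-way calibration}

\subsection{The class of unit-specific adjustments}

Let $\mathcal A$ be the set of matrices $g$ with entries $g_{ij}=X_i\T u_j+v_i\T X_j$, where the $2N$ vectors $u_j,v_i\in\R^d$ are arbitrary and may depend on all potential outcomes. For $g\in\mathcal A$ define
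\[
\wh\lambda(g)=\wh\lambda-\frac1{N_1N_0}\sum_{i\ne j}A_i(1-A_j)g_{ij}+\frac1{N(N-1)}\sum_{i\ne j}g_{ij}.
\]
The class of CL is the $d$-dimensional subset $\mathcal A_{\rm CL}$ given by $u_j\equiv c$ and $v_i\equiv-c$. We summarize an adjustment by
\[
c(g)=\pi_0\bar u-\pi_1\bar v,\qquad g^\circ=Jg^sJ,
\]
where bars denote averages over all units. On $\mathcal A_{\rm CL}$ we have $c(g)=c$ and $g^\circ=0$.

\subsection{The optimal adjustment and its efficiency gain}

Let $g^*\in\mathcal A$ have coefficients $u_j^*=\theta_1+BX_j+U_j$ and $v_i^*=\theta_2+V_i$.

\begin{theorem}\label{thm:opt}
For every $W$ and every nonrandom $g\in\mathcal A$, the estimator $\wh\lambda(g)$ is unbiased and
\begin{equation}\label{eq:rel}
\bigl|\var\{\wh\lambda(g)\}-v(g)\bigr|\le C\eta\,v(g),
\end{equation}
where
\begin{equation}\label{eq:vg}
v(g)=v_*+\frac{\|c(g)-c(g^*)\|^2}{N\pi_0\pi_1}+\frac{2\|g^\circ-g^{*\circ}\|^2}{N^4}.
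\end{equation}
Thus $g^*$ minimizes $v$ over $\mathcal A$. Its error is exactly $\wh\lambda(g^*)-\lambda=F(\zeta)$, and
\begin{equation}\label{eq:gain}
\min_{g\in\mathcal A_{\rm CL}}v(g)=v_*+\frac{2\|B^s\|^2}{N^2}+\frac{\|U+V\|^2}{N^3}.
\end{equation}
\end{theorem}

The proof is in \S\ref{s:opt}. Three features distinguish this result from Theorem 1 of CL. First, the error in \eqref{eq:rel} is relative, so the theorem is informative however small the variance is. Their leading variance has an additive error of order $N^{-2}$, which can be the entire variance. Second, the middle term of \eqref{eq:vg} corresponds to their quadratic, and the last term is one that $\mathcal A_{\rm CL}$ cannot change. Third, \eqref{eq:gain} shows that $\mathcal A_{\rm CL}$ contains a minimizer of $v$ only if $B^s=0$ and $U=-V$. The ratio of the two minima is unbounded; see \S\ref{sec:ex}.

The value $v_*$ is also a benchmark for estimators outside $\mathcal A$.

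\begin{proposition}\label{prop:lower}
Fix $g\in\mathcal A$. Let $\Gamma$ be a centered Gaussian hollow matrix, independent of $A$, whose law is invariant under simultaneous permutation of rows and columns. Let $W_{ij}=\mu+g_{ij}+\Gamma_{ij}$ for $i\ne j$. Every estimator $\check\lambda$ that is a function of $A$, $X$ and the scores $W_{ij}$ of the treated--control pairs satisfies
\[
\sup_{\mu\in\R}\E(\check\lambda-\lambda)^2\ge(1-C\eta)\,\E(v_*),
\]
where the expectations are over $A$ and $\Gamma$.
\end{proposition}

The proof, also in \S\ref{s:opt}, uses symmetry and a diffuse prior, in the spirit of Bickel and Lehmann (1981). The estimator may be biased or nonlinear, and may depend on $g$ and on the law of $\Gamma$. The variance components of $\Gamma$ are unrestricted, so both degenerate and nondegenerate populations are covered.

\subsection{A feasible estimator from one bilinear regression}

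Regress $W_{ij}$ on $Z_i\otimes Z_j$ over the treated--control pairs, and average the fitted values over all ordered pairs of distinct units. With $D_1=\diag(A)$, $D_0=I-D_1$ and $\Omega_t=D_tZ(Z\T D_tZ)^{-1}$, this gives
\begin{equation}\label{eq:est}
\wh\Theta=\Omega_1\T W\Omega_0,\qquad \wt\lambda=\wh\theta_0-\frac{\tr(\wh B)}{N-1},
\end{equation}
where $\wh\Theta$ is partitioned like $\Theta$. If an inverse does not exist, the estimator may be defined arbitrarily. Put
\[
s_0^2=\|\phi\|^2+\|\psi\|^2+N^{-4}\|R\|^2+N^{-3}(\|U\|^2+\|V\|^2).
\]

\begin{theorem}\label{thm:feas}
Let $\delta\le1$. There is an event $\mathcal E$, depending only on $A$ and $X$, such that $\PP(\mathcal E)\ge1-16\delta^2$, both inverses exist on $\mathcal E$, and for every $W$
\[
\E\bigl\{|\wt\lambda-\wh\lambda(g^*)|\,1_{\mathcal E}\bigr\}\le C\delta s_0 .
\]
\end{theorem}

The proof is in \S\ref{s:feas}. The theorem implies $\wt\lambda-\lambda=F(\zeta)+o_\PP(v_*^{1/2})$ whenever $\delta\to0$ and $\delta s_0=o(v_*^{1/2})$. This allows $v_*$ to vanish at any rate, and allows a growing dimension or a vanishing allocation. When leverages are comparable, $\delta\to0$ means $d^2+1=o\{\min(N_0,N_1)\}$. Leverage conditions of this type appear in Lei and Ding (2021).

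The regression has only $q^2$ coefficients, yet it also removes the unit-specific terms in $U$ and $V$. The reason is that $\wh\theta_0$ weights each pair by a product of two calibration weights. The treated covariates are then balanced in the comparisons with each control unit separately, and conversely. The trace in \eqref{eq:est} accounts for the absence of self-comparisons from $\lambda$.

\begin{remark}
The scale $s_0$ cannot be replaced by $v_*^{1/2}$, for this or any other estimator. Take $w(y,y')=y-y'$. Any observed data can be completed to a population in which $\pi_0Y_i(1)+\pi_1Y_i(0)$ is constant. In that population $\wh\lambda$ has no error and $v_*=0$. An estimator that is exact on $\mathcal E$ whenever $v_*=0$ must therefore equal $\wh\lambda$ on $\mathcal E$.
\end{remark}

\subsection{Limit laws, and why additive calibration can lose precision}

For the distributional results, define the contribution of unit $i$ and the total scale by
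\[
\iota_i=\phi_i^2+\psi_i^2+\frac{1}{2N^4}\sum_j(R_{ij}^2+R_{ji}^2)+\frac{\delta}{N^3}(\|U_i\|^2+\|V_i\|^2),\qquad s^2=\sum_i\iota_i .
\]

\begin{condition}\label{c:design}
$\pi_0\pi_1$ is bounded away from zero and $qh\to0$.
\end{condition}
\begin{condition}\label{c:lind}
$s>0$ and $\max_i\iota_i/s^2\to0$.
\end{condition}

Condition \ref{c:lind} says that no single unit dominates. It does not restrict the size of $s$ or the relative sizes of its components, and no population quantity has to converge. If $s=0$, then $\wt\lambda=\lambda$ on $\mathcal E$.

Write $T_N\approx T_N'$ if the bounded Lipschitz distance between the two laws tends to zero. Let $\wh\lambda_{\rm CL}$ be the feasible estimator of CL. It equals $\wh\lambda-(\bar X_1-\bar X_0)\T(\pi_0\wh\gamma_1+\pi_1\wh\gamma_2)$, where $\bar X_t$ is the covariate mean in arm $t$. Here $\wh\gamma_1$ and $-\wh\gamma_2$ are the within-arm least squares slopes of the observed row means and column means of $W$, respectively.

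\begin{theorem}\label{thm:law}
Suppose Conditions \ref{c:design} and \ref{c:lind} hold.
\begin{enumerate}
\item[(i)] $(\wt\lambda-\lambda)/s\approx F(G)/s$. If $s^2=O(v_*)$, then $(\wt\lambda-\lambda)/v_*^{1/2}$ converges in law to $\mathcal N(0,1)$ if and only if $\|S\|_{\rm op}^2/v_*\to0$.
\item[(ii)] Let $d$ be fixed, $s_B=s+\|B\|/N$, and $G'\sim\mathcal N(0,I_d)$ be independent of $G$. Then
\[
\frac{\wh\lambda_{\rm CL}-\lambda}{s_B}\approx\frac{F(G)+N^{-1}\{G'^{\top}BG'+\tr(B)\}}{s_B}.
\]
The numerator on the right has mean square $v_*+N^{-2}\{2\|B^s\|^2+4\tr(B)^2\}$.
\end{enumerate}
\end{theorem}

The proof is in \S\ref{s:law}. Part (ii) shows that $\wh\lambda_{\rm CL}$ behaves like $\wt\lambda$ plus independent noise, which vanishes only if $B^s=0$. In the unadjusted estimator, the interaction $B$ contributes $N^{-1}\{\tr(B)-G'^{\top}BG'\}$, which is centered. Additive calibration corrects this interaction once in each position. It therefore reverses the sign of the quadratic form, and creates a bias of $2\tr(B)/N$.

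\begin{corollary}\label{cor:CL}
Let $d$ be fixed, let Condition \ref{c:design} hold, and suppose that $\|W\|=O(N)$ and that the largest absolute row or column mean of $W$ is $o(N^{1/2})$. Let
\[
\sigma_{\rm CL}^2=\frac{\|M(\rho W\one-\rho^{-1}W\T\one)\|^2}{N(N-1)^2},
\]
which is the minimal leading variance in Theorem 1 of CL, and suppose $\liminf\sigma_{\rm CL}^2>0$. Then Condition \ref{c:lind} holds, $Nv_*=\sigma_{\rm CL}^2+o(1)$, $\wt\lambda-\wh\lambda_{\rm CL}=O_\PP(N^{-1})$, and $N^{1/2}(\wt\lambda-\lambda)/\sigma_{\rm CL}$ converges in law to $\mathcal N(0,1)$.
\end{corollary}

These hypotheses follow from those of CL, who also assume bounded fourth moments and convergence of the variance. The corollary is proved in \S\ref{s:law}.

\section{Standard errors and confidence intervals}

Let $M_t=D_t-\Omega_tZ\T D_t$ be the residual projection in arm $t$. The following quantities use only observed scores:
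\[
(\wh a,\wh V)=M_1W\Omega_0,\qquad(\wh b,\wh U)=M_0W\T\Omega_1,\qquad\wh R=M_1WM_0,
\]
\[
\wh\sigma=\frac{\rho\|\wh a\|}{N\pi_1^{1/2}}+\frac{\|\wh b\|}{\rho N\pi_0^{1/2}},\qquad
\wh\kappa^2=\frac{\|\wh R\|^2}{N^4\pi_0\pi_1}+\frac\delta{N^3}\Bigl(\frac{\|\wh V\|^2}{\pi_1}+\frac{\|\wh U\|^2}{\pi_0}\Bigr).
\]
The standard error $\wh\sigma$ has the form of the Cauchy--Schwarz bound of Neyman (1923). The target of $\wh\kappa^2$ is $\kappa^2=s^2-\|\phi\|^2-\|\psi\|^2$.

\begin{theorem}\label{thm:ci}
Let $0<\alpha<1$ and $z=\Phi^{-1}(1-\alpha/2)$. Under Conditions \ref{c:design} and \ref{c:lind},
\[
\liminf_{N\to\infty}\PP\bigl\{|\wt\lambda-\lambda|\le z\wh\sigma+(z^2+3)\wh\kappa\bigr\}\ge1-\alpha .
\]
The half-width is $O_\PP(s)$. If $\kappa=o(s)$, it equals $z(\|\phi\|+\|\psi\|)\{1+o_\PP(1)\}$.
\end{theorem}

The proof is in \S\S\ref{s:gauss}--\ref{s:ci}. Near degeneracy, $\wh\sigma$ need not be consistent for any constant. It does, however, asymptotically bound the length of the gradient of $F$ at the realized assignment, and $\wh\kappa$ bounds the unidentified matrix $S$. The idea of protecting a test by a bound on curvature appears in Andrews and Mikusheva (2016).

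Under the assumptions of CL we have $\kappa=o(s)$. Their squared standard error then estimates $N^{-2}(\|a\|^2/\pi_1+\|b\|^2/\pi_0)$, which is at least $(\|\phi\|+\|\psi\|)^2$. Our interval is therefore asymptotically no longer than theirs in that case.

\section{Worked examples}\label{sec:ex}

\subsection{A win fraction with a perfectly prognostic covariate}

Let $w(y,y')=1(y>y')$, and let both potential outcomes equal a binary covariate $x_i$ with prevalence $p\in(0,1)$. Then $W_{ij}=x_i(1-x_j)$ is bilinear, with $B=-p(1-p)$. Suppose that both values of $x$ occur in both arms. Then $\wt\lambda=\lambda$, whereas identity \eqref{eq:CLid} below gives
\[
\wh\lambda_{\rm CL}-\lambda=-p(1-p)\{(N-1)^{-1}+N^{-2}(X\T\zeta)^2\}<0 .
\]
The variance estimate of CL is zero, so their interval misses $\lambda$ on every such assignment.

\subsection{An agreement score with a partly predictable outcome}

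Let $Y_i(0)=Y_i(1)=(X_i\T,y_i)\T\in\{-1,1\}^{d+1}$, with $d$ fixed and all patterns equally frequent. Let $w$ be the inner product, which is an affine function of the number of agreeing components. With $m=N/(N-q)$, the decomposition \eqref{eq:dec} has
\[
R=yy\T-mM,\qquad B=(1-m/N)I_d,
\]
and $a,b,U,V,\theta_1,\theta_2$ all vanish. The $\iota_i$ are equal and $Ns\to1$, so Condition \ref{c:lind} holds. The best member of $\mathcal A_{\rm CL}$ is no adjustment, and $\wh\lambda=-N^{-2}\{\|X\T\zeta\|^2+(y\T\zeta)^2\}$. Under Condition \ref{c:design}, this formula and Theorem \ref{thm:law} give Table \ref{tab:ex}.

\begin{table}[ht]
\centering
\caption{Limit law of $N$ times the estimation error. The variables $\chi_1^2$ and $\chi_d^2$ are independent.}\label{tab:ex}
\begin{tabular}{lll}
\toprule
Estimator & Limit law & Mean square of the limit\\
\midrule
$\wt\lambda$ & $1-\chi_1^2$ & $2$\\
$\wh\lambda$, the best member of $\mathcal A_{\rm CL}$ & $1-\chi_1^2+d-\chi_d^2$ & $2+2d$\\
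$\wh\lambda_{\rm CL}$ & $1-\chi_1^2+d+\chi_d^2$ & $2+2d+4d^2$\\
\bottomrule
\end{tabular}
\end{table}

With five covariates, the three mean squares are $2$, $12$ and $112$. The example also shows that the term in $\wh\kappa$ cannot be dropped from Theorem \ref{thm:ci}. By \eqref{eq:cons} below, $N(\wt\lambda-\lambda,\wh\sigma)$ converges in law to $(1-G_1^2,2|G_1|)$. The interval $\wt\lambda\pm1.96\,\wh\sigma$ therefore has limiting coverage $0.81$.

\section{Discussion}

When the linear part of the error dominates, calibrating the two positions additively is enough. In general the calibration weights should be multiplied, and the result corrected for the omitted self-comparisons. This takes one least squares fit. It has no first-order cost in the setting of CL, and outside that setting it can improve on their infeasible optimum.

The results have limits. The gain \eqref{eq:gain} is $O(N^{-2})$ for bounded scores, so it matters only when little unit-level variation remains after adjustment. Proposition \ref{prop:lower} is an average-case bound, and concerns estimators that use the outcomes only through the scores. The interval can be very conservative under degeneracy, and we have not studied its finite-sample coverage. Finally, our feasible estimator is analyzed only for $qh\to0$, a range of dimensions narrower than the one Lu et al.\ (2025) reach for the average treatment effect.

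\section*{Supplementary material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{S\arabic{lemma}}

All proofs follow. We write $D_y=\diag(y)$ for a vector $y$, and $\diag(K)$ for the vector of diagonal entries of a matrix $K$.

\section{Moments of the assignment vector}

We have $A_i/\pi_1=1+\rho\zeta_i$ and $(1-A_i)/\pi_0=1-\zeta_i/\rho$. Their product is zero, so
\begin{equation}\label{eq:sq}
\zeta_i^2=1+(\rho-\rho^{-1})\zeta_i .
\end{equation}
Also $\one\T\zeta=0$ and $\|\zeta\|^2=N$. Each of $\rho$, $\rho^{-1}$ and $|\rho-\rho^{-1}|$ is at most $(\pi_0\pi_1)^{-1/2}$. For any matrix $K$, whatever its diagonal,
\begin{equation}\label{eq:expand}
\frac{1}{\pi_0\pi_1}\sum_{i\ne j}A_i(1-A_j)K_{ij}=\one\T K\one+\zeta\T(\rho K\one-\rho^{-1}K\T\one)-\zeta\T K\zeta .
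\end{equation}

\begin{lemma}\label{lem:mom}
(a) For $y\in\R^N$ and hollow $K$, $\E(y\T\zeta)^2\le2\|y\|^2$ and $\E(\zeta\T K\zeta)^2\le C\|K\|^2$.

(b) If $y\T\one=0$, and $K$ is symmetric and hollow with $K\one=0$, then $y\T\zeta+\zeta\T K\zeta$ has mean zero and variance
\[
\frac N{N-1}\|y\|^2+2\nu\|K\|^2,\qquad \nu=\frac{N^3(N_1-1)(N_0-1)}{N_1N_0(N-1)(N-2)(N-3)}.
\]
Moreover, $|\nu-1|\le C\eta^2$.
\end{lemma}

\begin{proof}
The covariance matrix of $\zeta$ is $NJ/(N-1)$, which gives the statements about $y\T\zeta$. Write $m_{22}=\E\zeta_1^2\zeta_2^2$, and similarly for the other fourth moments. From $\|\zeta\|^2=N$ we get $m_4\le N$ and $m_{22}\le N/(N-1)$. From $\one\T\zeta=0$ we get
\[
m_{31}=-\frac{m_4}{N-1},\qquad m_{211}=-\frac{m_{31}+m_{22}}{N-2},\qquad m_{1111}=-\frac{3m_{211}}{N-3}.
\]
Hence $|m_{211}|\le C/N$ and $|m_{1111}|\le C/N^2$. Group the terms of $(\zeta\T K\zeta)^2$ by whether the two index pairs share two, one or no indices. By Cauchy--Schwarz, the sums of $|K_{ij}K_{kl}|$ over these groups are at most $C\|K\|^2$, $CN\|K\|^2$ and $CN^2\|K\|^2$. This proves (a).

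In (b), the zero row sums make the signed sums over the three groups equal to $2\|K\|^2$, $-4\|K\|^2$ and $2\|K\|^2$. Thus
\[
\nu=m_{22}-2m_{211}+m_{1111}=\tfrac14\E\{(\zeta_1-\zeta_3)^2(\zeta_2-\zeta_4)^2\}.
\]
The last expectation is $(\pi_0\pi_1)^{-2}\PP(A_1\ne A_3,A_2\ne A_4)$, which gives the stated value. The mean vanishes because $\one\T K\one=0$. The cross moment vanishes because $\sum y_kK_{ij}$ is zero over $k\in\{i,j\}$ and over $k\notin\{i,j\}$. The bound on $\nu$ follows from $N_0^{-1}+N_1^{-1}\le\eta^2$.
\end{proof}

\section{Proof of Lemma \ref{lem:dec}}\label{s:dec}

Suppose $MKM=0$. Then $K=PK+MKP$ is an orthogonal sum. Each column of $P$ has norm at most $h^{1/2}$, so $|K_{ii}|\le h^{1/2}\{\|(K\T P)_i\|+\|(MKP)_i\|\}$. Therefore
\begin{equation}\label{eq:diag}
\|\diag(K)\|^2\le2h\|K\|^2 .
\end{equation}
A hollow matrix $R$ is orthogonal to the off-diagonal parts of all such $K$ if and only if $R=MRM$. By orthogonal projection in the space of hollow matrices, $W$ is uniquely the sum of such an $R$ and the off-diagonal part of such a $K$. Since $2h<1$, \eqref{eq:diag} shows that $K$ is determined by its off-diagonal part. Now write
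\[
PKP=Z\Theta Z\T,\qquad MKP=(a,V)Z\T,\qquad PKM=Z(b,U)\T .
\]
This gives \eqref{eq:dec} and its uniqueness. Finally, $N(N-1)\lambda=\one\T K\one-\tr(K)=N^2\theta_0-N\{\theta_0+\tr(B)\}$. \qed

\section{Proofs of Theorem \ref{thm:opt} and Proposition \ref{prop:lower}}\label{s:opt}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
Unbiasedness follows from $\E\{A_i(1-A_j)\}=N_1N_0/\{N(N-1)\}$. Put $f=g^*-g\in\mathcal A$. Off the diagonal, $W-g$ equals $\theta_0\one\one\T+a\one\T+\one b\T+R+f$. Any member of $\mathcal A$ has row sums $NX\bar u$ and column sums $NX\bar v$. Hence, by \eqref{eq:expand}, $\wh\lambda(g)$ equals a constant plus $\ell'^{\top}\zeta+\zeta\T S'\zeta$, where
\[
\ell'=\ell+\frac{Xc(f)}{N(\pi_0\pi_1)^{1/2}},\qquad S'=S-\frac{f^\circ}{N^2}.
\]
For $f=0$ this gives $\wh\lambda(g^*)-\lambda=F(\zeta)$, since both sides have mean zero.

Both sums in the display are orthogonal, because $X\T\ell=0$, $S=MSM$ and $Mf^\circ M=0$. Therefore $\|\ell'\|^2+2\|S'\|^2=v(g)$.

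It remains to remove the diagonal of $S'$. Since $S$ is hollow, \eqref{eq:diag} applied to $f^\circ$ gives $\|\diag(S')\|^2\le2h\|S'\|^2$. The map $y\mapsto\diag(JD_yJ)$ has matrix $(1-2/N)I+\one\one\T/N^2$, whose eigenvalues are at least $1/2$. So there is a $y$ with $\diag(JD_yJ)=\diag(S')$ and $\|y\|\le Ch^{1/2}\|S'\|$. Put
\[
S''=S'-JD_yJ,\qquad \ell''=\ell'+(\rho-\rho^{-1})Jy .
\]
By \eqref{eq:sq}, $\wh\lambda(g)$ equals a constant plus $\ell''^{\top}\zeta+\zeta\T S''\zeta$. Lemma \ref{lem:mom}(b) applies to this expression, and $\|\ell''-\ell'\|+\|S''-S'\|\le C\eta\|S'\|$. This proves \eqref{eq:rel}.

On $\mathcal A_{\rm CL}$, $c(g)$ is free and $g^\circ=0$. Moreover,
\[
g^{*\circ}=XB^sX\T+\tfrac12X(U+V)\T+\tfrac12(U+V)X\T
\]
is an orthogonal sum, with squared norm $N^2\|B^s\|^2+N\|U+V\|^2/2$. This proves \eqref{eq:gain}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
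Condition on $A$. Let $\bar\Gamma_A$ and $\bar\Gamma$ be the means of $\Gamma_{ij}$ over the treated--control pairs and over all pairs $i\neq j$. Put $H=\bar\Gamma_A-\bar\Gamma$, so that $H=\wh\lambda(g)-\lambda$. The data are equivalent to $\mu+\bar\Gamma_A$ together with the observed contrasts $\Gamma_{ij}-\bar\Gamma_A$, and $\wh\lambda(g)$ is a function of the data.

By invariance under permutations within arms, each of $\bar\Gamma_A$ and $\bar\Gamma$ has the same covariance with every observed $\Gamma_{ij}$. They are therefore jointly independent of the contrasts. Give $\mu$ an independent $\mathcal N(0,t^2)$ prior. The posterior variance of $\lambda$ is then
\[
\var(H\mid A)-\frac{{\rm cov}(H,\bar\Gamma_A\mid A)^2}{t^2+\var(\bar\Gamma_A\mid A)} .
\]
Averaging over $A$ and letting $t\to\infty$ shows that the supremum in the proposition is at least $\E(H^2)$. Conditioning on $\Gamma$ and applying Theorem \ref{thm:opt} gives $\E(H^2)\ge(1-C\eta)\E(v_*)$.
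\end{proof}

\section{Proof of Theorem \ref{thm:feas}}\label{s:feas}

Let $\Sigma_t=Z\T D_tZ/N_t$. Then $\Sigma_1=I+\rho Z\T D_\zeta Z/N$ and $\Sigma_0=I-Z\T D_\zeta Z/(\rho N)$. Applying Lemma \ref{lem:mom}(a) to each entry gives
\[
\E\|\Sigma_t-I\|^2\le2(\pi_0\pi_1)^{-1}\sum_iP_{ii}^2\le2\delta^2 .
\]
Let $\mathcal E$ be the event that $\|\Sigma_t-I\|\le1/2$ for both $t$. Then $\PP(\mathcal E)\ge1-16\delta^2$, and $\|\Sigma_t^{-1}\|_{\rm op}\le2$ on $\mathcal E$.

Let $e$ be the first coordinate vector of $\R^q$, and put $L=Z\T D_\zeta RD_\zeta Z$. Recall that $\|Z_i\|^2\le Nh$ and that $R$ is hollow. Lemma \ref{lem:mom}(a), again applied to each entry, gives for any nonrandom matrix $Y$ with $N$ rows
\begin{equation}\label{eq:basic}
\begin{gathered}
\E\|Z\T D_\zeta Y\|^2\le2Nh\|Y\|^2,\qquad \E\|L\|^2\le C(Nh)^2\|R\|^2,\\
\E\|Le\|^2+\E\|L\T e\|^2\le CNh\|R\|^2 .
\end{gathered}
\end{equation}

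Put $\omega_t=\Sigma_t^{-1}e-e=-\Sigma_t^{-1}(\Sigma_t-I)e$. On $\mathcal E$ we have $\|\omega_1\|\le2\rho\|Z\T\zeta\|/N$ and $\|\omega_0\|\le2\|Z\T\zeta\|/(\rho N)$. Also $\|Z\T\zeta\|^2=N\zeta\T P\zeta$. Separating the diagonal of $P$, and using \eqref{eq:sq} and Lemma \ref{lem:mom}(a), gives $\E(\zeta\T P\zeta)^2\le C(q^2+\delta^2+q)\le Cq^2$. Hence
\begin{equation}\label{eq:omega}
\E(\|\omega_t\|^21_{\mathcal E})\le\frac{C\delta^2}{Nh},\qquad
\E(\|\omega_1\|^2\|\omega_0\|^21_{\mathcal E})\le\frac{Cq^2}{N^2}.
\end{equation}

If $Z\T Y=0$, then
\begin{equation}\label{eq:OY}
\Omega_1\T Y=\frac{\rho}{N}\Sigma_1^{-1}Z\T D_\zeta Y,\qquad\Omega_0\T Y=-\frac1{\rho N}\Sigma_0^{-1}Z\T D_\zeta Y .
\end{equation}
The product $\Omega_1\T W\Omega_0$ does not involve the diagonal of $W$, and $\Omega_t\T Z=I$. So \eqref{eq:dec} gives
\begin{equation}\label{eq:Theta}
\wh\Theta-\Theta=\Omega_1\T(a,V)+(b,U)\T\Omega_0-N^{-2}\Sigma_1^{-1}L\Sigma_0^{-1}.
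\end{equation}
Its upper left entry is
\[
\wh\theta_0-\theta_0=(e+\omega_1)\T Z\T D_\zeta\phi-(e+\omega_0)\T Z\T D_\zeta\psi-N^{-2}(e+\omega_1)\T L(e+\omega_0).
\]
The terms free of $\omega_0$ and $\omega_1$ sum to $F(\zeta)$. By Cauchy--Schwarz, \eqref{eq:basic} and \eqref{eq:omega}, the absolute value of the other terms has expectation on $\mathcal E$ at most
\[
C\delta(\|\phi\|+\|\psi\|)+C(\delta+qh)N^{-2}\|R\|\le C\delta s_0 .
\]
The lower right block of \eqref{eq:Theta}, together with \eqref{eq:basic} and \eqref{eq:OY}, gives
\begin{equation}\label{eq:Bhat}
\E(\|\wh B-B\|1_{\mathcal E})\le C\{\eta N^{-1/2}(\|U\|+\|V\|)+hN^{-1}\|R\|\}\le C\eta Ns_0 .
\end{equation}
Finally, $\wt\lambda-\lambda=\wh\theta_0-\theta_0-\tr(\wh B-B)/(N-1)$ by Lemma \ref{lem:dec}, and $|\tr(\wh B-B)|\le q^{1/2}\|\wh B-B\|$. Since $\wh\lambda(g^*)-\lambda=F(\zeta)$, the theorem follows. \qed

\section{Proofs of Theorem \ref{thm:law} and Corollary \ref{cor:CL}}\label{s:law}

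From now on Condition \ref{c:design} holds, and $C$ may depend on the lower bound for $\pi_0\pi_1$. The next lemma is a degree-two invariance principle of the kind proved by Mossel et al.\ (2010) and Filmus et al.\ (2018). We give a direct proof using the coupling of H\'ajek (1960).

Call a sequence of polynomials $p(x)=p_0+y\T x+x\T Kx$, with $K$ symmetric, \emph{diffuse} if
\[
|p_0|+|\tr(K)|+\|y\|+\|K\|=O(1),\qquad\max_i(y_i^2+\|K_i\|^2)\to0,\qquad\|\diag(K)\|\to0 .
\]

\begin{lemma}\label{lem:inv}
There is a vector $\zeta'$ of independent variables, each distributed as $\zeta_1$ and defined jointly with $\zeta$, with the following properties.

(a) $\E(\zeta_i'-\zeta_i)^2\le CN^{-1/2}$. If $K\one=0$, then $\E\|K(\zeta'-\zeta)\|^2\le CN^{-1/2}\|K\|^2$. If $K$ is also symmetric and hollow, then $\E(\zeta'^{\top}K\zeta'-\zeta\T K\zeta)^2\le CN^{-1/2}\|K\|^2$.

(b) For a fixed number of diffuse polynomials $p_k$, the vectors $\{p_k(\zeta')\}_k$ and $\{p_k(G)\}_k$ are tight, and $\{p_k(\zeta')\}_k\approx\{p_k(G)\}_k$.
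\end{lemma}

\begin{proof}
Order the units uniformly at random, and independently draw $N_1'\sim{\rm Bin}(N,\pi_1)$. Let $A$ and $A'$ indicate the first $N_1$ and the first $N_1'$ units. Put $\zeta'=(A'-\pi_1\one)/(\pi_0\pi_1)^{1/2}$ and $\xi=\zeta'-\zeta$. The coordinates of $\zeta'$ are independent. The pairs $(\zeta_i,\zeta_i')$ are bounded and exchangeable, and
\[
\E\xi_1^2=\E|N_1'-N_1|/(N\pi_0\pi_1)\le CN^{-1/2}.
\]
If $K\one=0$, then $\E\|K\xi\|^2=(\E\xi_1^2-\E\xi_1\xi_2)\|K\|^2$, which gives the second claim.

The difference of the quadratic forms is $\sum_{i\ne j}K_{ij}\xi_i(\zeta_j+\zeta_j')$. Expand its square according to the seven overlap patterns of two ordered pairs. Within a pattern the moment is constant, and it is at most $C\E\xi_1^2$ in absolute value by Cauchy--Schwarz. Because the row sums vanish, the sum of $K_{ij}K_{kl}$ over a pattern is at most $2\|K\|^2$ in absolute value. This proves (a).

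For (b), the second moments are bounded and linear combinations of diffuse polynomials are diffuse. It therefore suffices to show that $\E e^{{\rm i}p(\zeta')}-\E e^{{\rm i}p(G)}\to0$ for a single diffuse $p$. Under either law, $\sum_iK_{ii}(x_i^2-1)\to0$ in mean square, so we may take $K$ to be hollow.

Replace the coordinates of $\zeta'$ by those of an independent $G$, one at a time. The polynomial is affine in $x_i$, with slope $y_i+2K_i\T x$ not involving $x_i$. The first two moments of $\zeta_i'$ and $G_i$ agree. By Taylor's formula, step $i$ changes the expectation by at most
\[
C\,\E|y_i+2K_i\T x|^3\le C(y_i^2+\|K_i\|^2)^{3/2},
\]
since the coordinates of the hybrid vector $x$ are independent with bounded fourth moments. The sum over $i$ tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
For $\delta\le1$ we have $\delta s_0\le\delta^{1/2}s$. Theorem \ref{thm:feas} therefore gives
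\begin{equation}\label{eq:lin}
\wt\lambda-\lambda=F(\zeta)+o_\PP(s).
\end{equation}
Since $\ell_i^2\le2\iota_i$ and $\|S_i\|^2\le\iota_i$, the polynomial $F/s$ is diffuse. Also $\ell\T\one=0$ and $S\one=0$. Lemma \ref{lem:inv} now gives the first claim of (i).

For the second claim, rescale so that $v_*=1$. Then $s$ is bounded, so we may work with $F(G)$. In an eigenbasis of $S$, with eigenvalues $\sigma_k$, we have $F(G)=\sum_k\{l_kG_k+\sigma_k(G_k^2-1)\}$ in law, where $\sum_k(l_k^2+2\sigma_k^2)=1$. Its log characteristic function is
\[
\sum_k\Bigl\{-{\rm i}t\sigma_k-\frac12\log(1-2{\rm i}t\sigma_k)-\frac{t^2l_k^2}{2(1-2{\rm i}t\sigma_k)}\Bigr\}.
\]
This tends to $-t^2/2$ if $\max_k|\sigma_k|\to0$. For the converse we use the fourth-moment argument familiar from Nualart and Peccati (2005). Every $L^p$ norm of a Gaussian polynomial of degree at most two is bounded by a constant, depending only on $p$, times its $L^2$ norm (Janson, 1997, Chapter 5). A standard normal limit therefore forces the fourth cumulant $48\sum_k(\sigma_k^4+l_k^2\sigma_k^2)$ to tend to zero.

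For (ii), note that $A/N_1=\Omega_1(1,\bar X_1\T)\T$ and $(\one-A)/N_0=\Omega_0(1,\bar X_0\T)\T$. Hence
\[
\wh\lambda=(1,\bar X_1\T)\wh\Theta(1,\bar X_0\T)\T,\qquad\wh\gamma_1=\wh\theta_1+\wh B\bar X_0,\qquad-\wh\gamma_2=\wh\theta_2+\wh B\T\bar X_1 .
\]
Since $\pi_1\bar X_1+\pi_0\bar X_0=0$, we get
\[
\wh\lambda_{\rm CL}=\wh\lambda-\bar X_1\T\wh\gamma_1+\bar X_0\T\wh\gamma_2=\wh\theta_0-\bar X_1\T\wh B\bar X_0 .
\]
Now $\bar X_1=\rho X\T\zeta/N$ and $\bar X_0=-X\T\zeta/(\rho N)$. With $\Xi=N^{-1/2}X\T\zeta$, we obtain the exact identity
\begin{equation}\label{eq:CLid}
\wh\lambda_{\rm CL}=\wt\lambda+\frac{\Xi\T\wh B\,\Xi}N+\frac{\tr(\wh B)}{N-1}.
\end{equation}
By \eqref{eq:Bhat}, replacing $\wh B$ by $B$ changes this by $o_\PP(s)$. Replacing $N-1$ by $N$ then changes it by $o(s_B)$. The coordinates of $N^{-1/2}X\T x$ are diffuse because $h\to0$. Lemma \ref{lem:inv} therefore gives
\[
\{F(\zeta)/s,\ \Xi\}\approx\{F(G)/s,\ N^{-1/2}X\T G\}.
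\]
The two Gaussian components are independent, since $F(G)=F(MG)$ and $MX=0$. As $s/s_B$ and $B/(Ns_B)$ are bounded, (ii) follows from \eqref{eq:lin} and continuous mapping along subsequences. The mean square follows from $\E(G'^{\top}BG')=\tr(B)$ and $\var(G'^{\top}BG')=2\|B^s\|^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:CL}]
Let $K$ be the matrix constructed in \S\ref{s:dec}. Orthogonality and \eqref{eq:diag} give $\|R\|\le\|W\|$ and $\|K\|^2\le2\|W\|^2$. Also
\[
\|K\|^2=N^2\|\Theta\|^2+N(\|a\|^2+\|b\|^2+\|U\|^2+\|V\|^2).
\]
Hence $\|B\|=O(1)$, $\kappa=O(N^{-1})$ and $s^2=O(N^{-1})$.

Next, $Na=MK\one=M\{W\one+\diag(K)\}$. By \eqref{eq:diag}, $a$ differs from $MW\one/(N-1)$ by $o(1)$ in norm, and the same holds for $b$ with $W\T$. It follows that $Nv_*=\sigma_{\rm CL}^2+o(1)$. Since $v_*\le2s^2$, both $v_*$ and $s^2$ have exact order $N^{-1}$.

For any vector $y$, $\max_i|(My)_i|\le\max_i|y_i|+h^{1/2}\|y\|$. Applied to the row and column means, this gives $\max_i(a_i^2+b_i^2)=o(N)$, so Condition \ref{c:lind} holds. As $\|S\|=O(N^{-1})$, Theorem \ref{thm:law}(i) gives the normal limit. The first inequality in \eqref{eq:Bhat} gives $\wh B=O_\PP(1)$, and \eqref{eq:CLid} completes the proof.
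\end{proof}

\section{An inequality for Gaussian quadratic polynomials}\label{s:gauss}

\begin{lemma}\label{lem:gauss}
Let $F(x)=\ell\T x+x\T Sx$, where $S$ is symmetric with trace zero. For every $z\ge0$,
\[
\PP\{F(G)>z\|\nabla F(G)\|+(z^2+3)\|S\|\}\le1-\Phi(z).
\]
\end{lemma}

\begin{proof}
We first show that $\PP\{F(G)\le3\|S\|\}\ge1/2$. This is clear if $S=0$. Otherwise, rescale so that $Q=G\T SG$ has $\E Q^2=2\|S\|^2=1$, and put $m=3\|S\|$, so that $m^2=9/2$. If $\ell=0$, Chebyshev's inequality suffices. If not, rotate so that $\ell\T G=\|\ell\|G_1$, and put $Y=\|\ell\||G_1|$. The symmetry $G\mapsto-G$ gives
\[
2\,\PP\{F(G)>m\}-1=\E\{1(Q>m+Y)-1(Q\le m-Y)\}.
\]
Define the nonincreasing function $k(y)=9/(4m^2)=1/2$ for $y\le m/3$, and $k(y)=(m+y)^{-2}$ for $y>m/3$. Checking the cases $Q\le m-Y$, $m-Y<Q\le m+Y$ and $Q>m+Y$ shows that the integrand is at most $k(Y)Q^2-1(Y\le m/3)$.

Since $\tr(S)=0$,
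\[
\E(Q^2\mid G_1)=S_{11}^2(G_1^2-1)^2+4G_1^2\sum_{j>1}S_{1j}^2+2\sum_{i,j>1}S_{ij}^2 .
\]
This is a convex combination of $(G_1^2-1)^2/2$, $G_1^2$ and $1$. Each of these has mean one, and crosses the level one at most once as $|G_1|$ increases, from below. Because $k$ is nonincreasing, $\E\{k(Y)Q^2\}\le\E k(Y)$.

The function $k(y)-1(y\le m/3)$ is negative on $[0,m/3]$ and positive afterwards. Its integral over $[0,\infty)$ is $-m/6+3/(4m)=0$. The density of $Y$ is nonincreasing, so $\E\{k(Y)-1(Y\le m/3)\}\le0$. This proves the first claim.

The Gaussian isoperimetric inequality (Borell, 1975; Sudakov and Tsirelson, 1978) states that if $\mathcal B$ is closed and $\PP(G\in\mathcal B)\ge1/2$, then $\PP\{{\rm dist}(G,\mathcal B)\le z\}\ge\Phi(z)$. Apply it to $\mathcal B=\{F\le3\|S\|\}$. If $x-y\in\mathcal B$ and $\|y\|\le z$, then
\[
F(x)=F(x-y)+y\T\nabla F(x)-y\T Sy\le3\|S\|+z\|\nabla F(x)\|+z^2\|S\| .\qedhere
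\]
\end{proof}

\section{Proof of Theorem \ref{thm:ci}}\label{s:ci}

Rescale so that $s=1$, and work on $\mathcal E$. Then $\sum_i\iota_i^2\to0$. Define
\[
r(x)=\phi-N^{-2}Rx,\qquad r'(x)=\psi+N^{-2}R\T x,\qquad\bar\sigma=\|r(\zeta)\|+\|r'(\zeta)\| .
\]
Since $\nabla F=r-r'$, we have $\bar\sigma\ge\|\nabla F(\zeta)\|$. The first two steps prove
\begin{equation}\label{eq:cons}
\wh\sigma=\bar\sigma+o_\PP(1),\qquad\wh\kappa=\kappa+o_\PP(1).
\end{equation}
We treat $\wh a$, $\wh V$ and $\wh R$. The arguments for $\wh b$ and $\wh U$ are the same with the arms exchanged.

\emph{Step 1: removing the fitted regressions.} By \eqref{eq:dec} and \eqref{eq:OY},
\[
(\wh a,\wh V)=M_1(a,V)-(\rho N)^{-1}M_1RD_\zeta Z\Sigma_0^{-1},\qquad\wh R=M_1RM_0 .
\]
In particular, $\rho\wh a/N=M_1\{r(\zeta)-N^{-2}RD_\zeta Z\omega_0\}$. By \eqref{eq:basic} and \eqref{eq:omega},
\[
\|RD_\zeta Z\|=O_\PP\{(Nh)^{1/2}\|R\|\},\qquad\|RD_\zeta Z\omega_0\|=O_\PP(\delta\|R\|).
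\]
If $Z\T Y=0$, then
\[
\|(D_t-M_t)Y\|^2\le2\|Z\T D_tY\|^2/N_t\le C\|Z\T D_\zeta Y\|^2/N .
\]
By \eqref{eq:basic}, this is $O_\PP(h\|Y\|^2)$ for nonrandom $Y$. For $Y=R\zeta$ it is $O_\PP(h\|R\|^2)$, because $Z\T D_\zeta R\zeta=Le$. Also
\[
\|M_1RM_0-D_1RD_0\|\le\|(D_1-M_1)R\|+\|(D_0-M_0)R\T\| .
\]
Consequently, each of
\[
\|\rho\wh a/N-D_1r(\zeta)\|,\qquad N^{-2}\|\wh R-D_1RD_0\|,\qquad\delta^{1/2}N^{-3/2}\|\wh V-D_1V\|
\]
is $o_\PP(1)$.

\emph{Step 2: passing from one arm to the population.} We have $\|D_1V\|^2/\pi_1-\|V\|^2=\rho\sum_i\zeta_i\|V_i\|^2$. After multiplication by $\delta/N^3$, its second moment is at most $C\sum_i\iota_i^2\to0$.

Next apply \eqref{eq:expand} and Lemma \ref{lem:mom}(a) to $K_{ij}=R_{ij}^2/N^4$. They show that $N^{-4}\{\|D_1RD_0\|^2/(\pi_0\pi_1)-\|R\|^2\}$ has second moment at most
\[
C(\|K\one\|^2+\|K\T\one\|^2+\|K\|^2)\le C\sum_i\iota_i^2 .
\]
This proves the claim about $\wh\kappa$.

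For $\wh\sigma$, it remains to show that $\sum_i\zeta_ir_i(\zeta)^2=o_\PP(1)$. By Lemma \ref{lem:inv}(a), $\|r(\zeta)-r(\zeta')\|=o_\PP(1)$. Since $\|r(\zeta')\|=O_\PP(1)$ and the $\zeta_i$ are bounded, we may replace $r(\zeta)$ by $r(\zeta')$. Independence gives $\E r_i(\zeta')^4\le C\iota_i^2$. Hence
\[
\E\sum_i|\zeta_i-\zeta_i'|\,r_i(\zeta')^2\le CN^{-1/4},
\]
and we may also replace $\zeta_i$ by $\zeta_i'$.

Because $R$ is hollow, $r_i(\zeta')$ does not involve $\zeta_i'$. Expand $\zeta_i'r_i(\zeta')^2$ in the orthonormal basis of multilinear monomials in $\zeta'$. Each monomial that appears contains $\zeta_i'$ and has degree at most three, so it appears for at most three values of $i$. Therefore
\[
\E\Bigl\{\sum_i\zeta_i'r_i(\zeta')^2\Bigr\}^2\le3\sum_i\E r_i(\zeta')^4\le C\sum_i\iota_i^2\to0 .
\]
This completes the proof of \eqref{eq:cons}. By Lemma \ref{lem:mom}(a),
\begin{equation}\label{eq:sbar}
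\bar\sigma=\|\phi\|+\|\psi\|+O_\PP(\kappa).
\end{equation}
The statements about the half-width follow from \eqref{eq:cons} and \eqref{eq:sbar}.

\emph{Step 3: coverage.} The polynomial $\|\nabla F(x)\|^2=\|\ell\|^2+4(S\ell)\T x+4x\T S^2x$ is diffuse. Indeed,
\[
|(S\ell)_i|\le\|S_i\|\|\ell\|,\qquad\|(S^2)_i\|\le\|S\|\|S_i\|,\qquad\|\diag(S^2)\|^2=\sum_i\|S_i\|^4 .
\]
Lemma \ref{lem:inv} therefore gives $\{F(\zeta),\|\nabla F(\zeta)\|\}\approx\{F(G),\|\nabla F(G)\|\}$. Fix $0<z'<z$ and put
\[
H(x)=|F(x)|-z'\|\nabla F(x)\|-(z'^2+3)\kappa .
\]
Every subsequence has a further subsequence along which $H(\zeta)$ and $H(G)$ converge in law to a common limit $H_\infty$. Since $\kappa\ge\|S\|$, Lemma \ref{lem:gauss} applied to $F$ and $-F$, together with the portmanteau theorem, gives $\PP(H_\infty>0)\le2\{1-\Phi(z')\}$.

By \eqref{eq:lin} and \eqref{eq:cons}, failure to cover implies
\[
H(\zeta)\ge(z-z')\bar\sigma+(z^2-z'^2)\kappa-o_\PP(1).
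\]
Since $1\le\|\phi\|+\|\psi\|+\kappa$, \eqref{eq:sbar} shows that $(\bar\sigma+\kappa)^{-1}=O_\PP(1)$. Thus, for each $\varepsilon>0$, there is a $c>0$ such that the limit superior of the noncoverage probability along the subsequence is at most
\[
\varepsilon+\PP(H_\infty\ge c)\le\varepsilon+2\{1-\Phi(z')\}.
\]
The last bound does not depend on the subsequence. Letting $\varepsilon\downarrow0$ and $z'\uparrow z$ proves the theorem. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andrews, I. and Mikusheva, A. (2016). A geometric approach to nonlinear econometric models. \emph{Econometrica} 84, 1249--1264.
\item Bickel, P. J. and Lehmann, E. L. (1981). A minimax property of the sample mean in finite populations. \emph{Ann. Statist.} 9, 1119--1122.
\item Bloznelis, M. and G\"otze, F. (2001). Orthogonal decomposition of finite population statistics and its applications to distributional asymptotics. \emph{Ann. Statist.} 29, 899--917.
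\item Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30, 207--216.
\item Buyse, M. (2010). Generalized pairwise comparisons of prioritized outcomes in the two-sample problem. \emph{Stat. Med.} 29, 3245--3257.
\item Chen, X. and Li, F. (2026). Design-based theory for covariate adjustment in generalized pairwise comparisons. arXiv:2602.18383.
\item Filmus, Y., Kindler, G., Mossel, E. and Wimmer, K. (2018). Invariance principle on the slice. \emph{ACM Trans. Comput. Theory} 10. arXiv:1504.01689.
\item H\'ajek, J. (1960). Limiting distributions in simple random sampling from a finite population. \emph{Publ. Math. Inst. Hungar. Acad. Sci.} 5, 361--374.
\item Hounyo, U., Lin, J., Song, X. and Wang, H. (2026). Uniform inference for two-way clustered data. arXiv:2611.16584.
\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
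\item Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. \emph{Biometrika} 108, 815--828.
\item LeMinh, T. (2026). Uniform inference for $U$-statistics of exchangeable arrays under degeneracy. arXiv:2611.11388.
\item Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: Reexamining Freedman's critique. \emph{Ann. Appl. Stat.} 7, 295--318.
\item Lou, Z., Shao, J., Ye, T., Wang, T., Yi, Y. and Du, Y. (2026). Covariate adjustment for Wilcoxon two sample statistic and test. arXiv:2602.16040.
\item Lu, X., Yang, F. and Wang, Y. (2025). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. \emph{Ann. Statist.} arXiv:2309.02073.
\item Menzel, K. (2021). Bootstrap with cluster-dependence in two or more dimensions. \emph{Econometrica} 89, 2143--2188.
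\item Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: Invariance and optimality. \emph{Ann. of Math.} 171, 295--341.
\item Neyman, J. (1923). On the application of probability theory to agricultural experiments. Translated in \emph{Statist. Sci.} 5 (1990), 465--472.
\item Nualart, D. and Peccati, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. \emph{Ann. Probab.} 33, 177--193.
\item Pocock, S. J., Ariti, C. A., Collier, T. J. and Wang, D. (2012). The win ratio: A new approach to the analysis of composite endpoints in clinical trials based on clinical priorities. \emph{Eur. Heart J.} 33, 176--182.
\item Scheidegger, C., Wandel, S. and M\"utze, T. (2026). Covariate adjustment for the win odds: Application to cardiovascular outcomes trials.
\item Sitter, R. R. and Wu, C. (2002). Efficient estimation of quadratic finite population functions in the presence of auxiliary information. \emph{J. Amer. Statist. Assoc.} 97, 535--543.
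\item Sudakov, V. N. and Tsirelson, B. S. (1978). Extremal properties of half-spaces for spherically invariant measures. \emph{J. Soviet Math.} 9, 9--18.
\item Sudijono, T., Lei, L., Masoero, L., Vijaykumar, S., Imbens, G. and McQueen, J. (2026). Regression adjustments for double randomization in two-sided marketplaces. arXiv:2603.19480.
\item Tian, P., Liu, J., Shi, L. and Ding, P. (2026). Causal inference in two-sided randomization designs: Factorial regression, two-way clustering, and covariate adjustment. arXiv:2609.22761.
\item Yu, H., Li, Y., Deng, L., Wang, Y., Lu, X. and Liu, H. (2026). Design-based edge-level causal inference with machine learning assisted covariate adjustment. arXiv:2606.00965.
\item Zhang, B., Thomas, L. E., Wu, Y., Du, Y. and Wang, T. (2026). Covariate adjustment for time-restricted marginal win statistics in randomized trials: Assumption-lean inference and guaranteed efficiency gain. arXiv:2611.04302.
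\end{list}

\end{document}
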